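\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{fact}{Free boundary regularity}
\newcommand{\T}{\mathbb{T}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\title{Energy-based GANs Finish Training When the\\ Accumulated Margin Reaches a Commute Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy-based GAN (EBGAN) has a margin $m$, which its authors found useful to decay to zero during training. We ask how fast the margin can decay if the generator is still to reach the data. We answer in the non-parametric model where the discriminator is always optimal and each generated sample descends its energy. For a smooth positive data density on a torus of any dimension, this model can be solved exactly. The generated distribution equals the data distribution at time $t$ if and only if $\int_0^t m$ is at least the commute time, for the Langevin diffusion of the data, between the initial distribution and the data distribution. In particular a constant margin ends training in finite time. Although the gradient of the discriminator is discontinuous, we prove under mild conditions that almost every sample has a unique path, so that training defines a transport map. Training with a gradient penalty converges to these paths as the penalty vanishes. Finally, no zero-sum GAN loss of the same scale is closer to the data in total variation at any time.
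\end{abstract}

\section{Introduction}

\subsection{The margin loss}
In the EBGAN of \citet{zhao}, a non-negative discriminator $D$ and a generator $G$ minimize the expectations of
\begin{equation}\label{eq:loss}
\mathcal{L}_D(x,z)=D(x)+[m-D(G(z))]^+,\qquad \mathcal{L}_G(z)=D(G(z)).
\end{equation}
With unlimited capacity and a positive data density, the Nash equilibria are the pairs in which $G$ reproduces the data and $D$ is a constant in $[0,m]$. A constant energy is of no use for semi-supervised learning, so \citet[section 4.2]{zhao} lower $m$ to zero during training, along a schedule found by search. This creates a race. When $m=0$ the optimal discriminator vanishes and the generator stops, whether or not it has arrived.

\subsection{Training against an optimal discriminator}
A standard model of GAN training keeps the discriminator optimal and moves each sample down the gradient of its loss \citep{huang,yi}. For the margin loss this model looks empty. An optimal discriminator equals $m$ where the generator has too much mass and $0$ where it has too little, so its gradient vanishes on both sets. \citet{wgan} showed that the generator then minimizes the total variation distance, and argued that such a discriminator gives no useful signal.

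However, the loss does not determine $D$ on the set where the two densities agree. We show that this set has positive volume from the first instant and then grows. To remain optimal, the discriminator has to be harmonic there, and its gradient carries samples across this set from the surplus to the deficit.

\subsection{How fast may the margin decay?}
Let $p=p_{data}$, let $q_0$ be the initial density of the generator, and let $\phi$ solve
\begin{equation}\label{eq:poisson}
-\nabla\cdot(p\nabla\phi)=q_0-p,\qquad \int\phi\,p=0 .
\end{equation}
The answer depends on one number, $M^*=\max\phi-\min\phi$. We prove the following.
\begin{itemize}
\item The generator is exact at time $t$ if and only if $\int_0^t m\ge M^*$, and $M^*$ is a commute time. Before then, the generated density at each point has either its initial value or its correct value (theorem~\ref{th:solve}).
\item The initial generator determines the whole run, sample by sample (theorem~\ref{th:paths}).
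\item This run is the limit of training with a vanishing gradient penalty (theorem~\ref{th:penalty}).
\item Among zero-sum losses of the same scale, the margin loss has the least total variation error at all times simultaneously (theorem~\ref{th:opt}).
\end{itemize}
The first result reduces training to an equation whose unweighted form was solved by \citet{briani}. Section~\ref{sec:related} says what is taken from that work.

\section{The EBGAN flow}

We work on the torus $\T=(\mathbb{R}/2\pi\mathbb{Z})^d$, $d\ge1$. The density $p$ is smooth and positive, $q_0$ is a bounded density different from $p$, and the latent distribution $p_z$ has no atoms. We write
\[
\ip fg=\int fg\,p,\qquad \En(f,g)=\int\nabla f\cdot\nabla g\;p,\qquad Lf=\frac1p\nabla\cdot(p\nabla f),
\]
so that $\En(f,g)=-\ip{Lf}{g}$. We put $\En(f)=\En(f,f)$, and $\|\cdot\|_k$ is the norm of $L^k(p)$. With $u_0=q_0/p-1$, equation~\eqref{eq:poisson} reads $-L\phi=u_0$.

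A \emph{schedule} is a continuous function $m(t)$ that is positive on an interval $[0,t_0)$, $t_0\le\infty$, and zero afterwards. The \emph{accumulated margin} is $M(t)=\int_0^tm$.

\subsection{Training runs}
Against a generator with density $q$, the discriminator minimizes $\int(pD+q[m-D]^+)$. Minimizing the integrand shows that $D$ is a best response if and only if, almost everywhere,
\begin{equation}\label{eq:best}
0\le D\le m,\qquad D=m\ \text{ on }\{q>p\},\qquad D=0\ \text{ on }\{q<p\}.
\end{equation}
A \emph{run} from $q_0$ is a measurable family $(G_t,D_t)_{t\ge0}$ such that:
\begin{enumerate}
\item[(i)] $G_t(z)$ has a density $q_t$ for every $t$, equal to the given one at $t=0$;
\item[(ii)] $D\in L^1_{loc}([0,\infty);H^1(\T))$, and for almost every $t$, $D_t$ is a best response to $q_t$ with margin $m(t)$;
\item[(iii)] for almost every $z$, the path $t\mapsto G_t(z)$ is absolutely continuous and $\partial_tG_t(z)=-\nabla D_t(G_t(z))$.
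\end{enumerate}
The Sobolev condition excludes the stationary pair made of $G_0$ and the step function $m\one_{q_0>p}$, whose jump would be ignored by (iii). Theorem~\ref{th:penalty} confirms that this pair is spurious.

The gradient of a Sobolev function vanishes almost everywhere on each level set. So a best response in $H^1$ has $\nabla D=0$ on $\{q\neq p\}$, that is,
\begin{equation}\label{eq:key}
q\,\nabla D=p\,\nabla D .
\end{equation}
The continuity equation $\partial_tq_t=\nabla\cdot(q_t\nabla D_t)$ of a run can therefore be integrated in time. In the sense of distributions,
\begin{equation}\label{eq:int}
q_t/p-1=u_0+L\int_0^tD_r\ud r .
\end{equation}
Using $M(t)$ as the time and $D_t/m(t)$ as the discriminator turns any run into a run with margin $1$ on the time interval $[0,M(\infty))$, and conversely. \emph{In the proofs about EBGAN runs we therefore take $m\equiv1$.}

\subsection{Exact solution}\label{sub:solve}
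For $0\le s\le M^*$, let $w_s$ solve the double obstacle problem
\begin{equation}\label{eq:obst}
\min\Big\{\tfrac12\En(w)-\ip{u_0}{w}\ :\ w\in H^1,\ 0\le w\le s\Big\}.
\end{equation}
The minimizer is unique and $C^1$ (lemma~\ref{lem:family} in appendix~\ref{app:A}). Define
\[
K_s^+=\{w_s=s\},\qquad K_s^-=\{w_s=0\},\qquad K_s=K_s^+\cup K_s^-,\qquad \Omega_s=\T\setminus K_s,
\]
\[
u_s=u_0+Lw_s,\qquad h_s=\partial_sw_s,\qquad F(s)=\ip{u_s^+}{1}=\tfrac12\|u_s\|_1 .
\]
For $s>M^*$ we set $w_s=w_{M^*}$. The same lemma shows that the closed sets $K_s$ decrease, that $u_s=u_0\one_{K_s}$ for $s\le M^*$, and that $Lh_s=0$ in $\Omega_s$.

Let $\xi$ be the Langevin diffusion $\mathrm{d}\xi_t=\nabla\log p(\xi_t)\ud t+\sqrt2\ud B_t$, whose generator is $L$. The \emph{access time} $H(\mu,\nu)$ is the infimum of $\Ex\sigma$ over randomized stopping times $\sigma$ such that $\xi_\sigma\sim\nu$ when $\xi_0\sim\mu$.

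\begin{theorem}\label{th:solve}
For every schedule there is a run from $q_0$. Every run satisfies $\TV(q_t,p)=F(M(t))$, and the following hold.
\begin{enumerate}
\item[(a)] If $s=M(t)\le M^*$, then $\int_0^tD_r\ud r=w_s$, and almost everywhere $q_t=q_0$ on $K_s$ and $q_t=p$ on $\Omega_s$.
\item[(b)] $q_t=p$ if and only if $M(t)\ge M^*$. For almost every such $t$, $D_t$ is constant. Moreover $\TV(q_t,p)\to0$ if and only if $\int_0^\infty m\ge M^*$.
\item[(c)] $M^*=H(q_0,p)+H(p,q_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Existence.} Put $q_t=(1+u_t)p$. By lemma~\ref{lem:family}, these are probability densities, $h_t$ is a best response to $q_t$ for almost every $t$, and $u_t=u_0+L\int_0^th_r\ud r$. By \eqref{eq:key}, $q_t$ is a weakly continuous solution of the continuity equation with velocity $-\nabla h_t$, and
\[
\int_0^\infty\!\!\int|\nabla h_t|^2q_t\ud t=\int_0^\infty\En(h_t)\ud t<\infty .
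\]
The superposition principle \citep[theorem 8.2.1, with $\T$ embedded in $\mathbb{R}^{2d}$]{ags} states that any such solution is the family of time marginals of a probability measure on integral curves of its velocity. Since $p_z$ has no atoms, this measure is the image of $p_z$ under a Borel map $z\mapsto(G_t(z))_t$. Then $(G_t,h_t)$ is a run.

\emph{Uniqueness of the densities.} Let $(q_t,D_t)$ satisfy (ii) and \eqref{eq:int}. Put $v_t=q_t/p-1$ and $Z_t=\int_0^t(D_r-h_r)\ud r$, so that $LZ_t=v_t-u_t$. For almost every $t$,
\begin{equation}\label{eq:mono}
\frac{\mathrm{d}}{\mathrm{d}t}\,\frac12\En(Z_t)=\En(Z_t,D_t-h_t)=-\ip{v_t-u_t}{D_t-h_t}\le0 .
\end{equation}
The second equality follows by mollifying $D_t-h_t\in H^1\cap L^\infty$. The inequality holds because, by \eqref{eq:best}, $v_t>u_t$ implies $D_t=1$ or $h_t=0$, and symmetrically. Hence $\nabla Z_t=0$, $v_t=u_t$, and $D_t-h_t$ is constant in space. For $t<M^*$ both functions equal $1$ on $\{u_t>0\}$, which has positive measure, so $D_t=h_t$. For $t>M^*$ we have $h_t=0$. Since $F$ is continuous and vanishes exactly on $[M^*,\infty)$, this proves (a) and (b).

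Finally, lemma~\ref{lem:access} gives $H(q_0,p)=-\min\phi$ and $H(p,q_0)=\max\phi$, which is (c).
\end{proof}

For example, a linear decay from $m_0$ to $0$ over a time $t_0$ succeeds if and only if $m_0t_0\ge2M^*$.

The last discriminator is flat, but by (a) the time integral of all the discriminators is $\phi-\min\phi$. This accumulated energy is a complete model of the data, which supports the suggestion of \citet{zhao} that the course of training is more informative than its end.

\begin{corollary}
Let $q_0$ be H\"older continuous, let $M(t)=M^*$, and put $W=\int_0^tD_r\ud r$. Draw a point from $q_0$ and move it along $-\nabla W$ for an independent exponential time of mean $1$. The result has density $p$.
\end{corollary}

\begin{proof}
We have $\nabla W=\nabla\phi$, which is $C^1$ by Schauder's estimates. Let $\Phi_r$ be the flow of $-\nabla\phi$, let $f$ be smooth, and put $a(r)=\int(f\circ\Phi_r)\,p$. Then $a'(r)=-\En(f\circ\Phi_r,\phi)$, so \eqref{eq:poisson} gives $\int(f\circ\Phi_r)\,q_0=a(r)-a'(r)$. Integrating against $e^{-r}\ud r$ gives $a(0)=\int fp$.
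\end{proof}

\subsection{Paths of the samples}\label{sub:paths}
Theorem~\ref{th:solve} determines the densities. It does not say that a \emph{given} generator can be trained, because the superposition principle may send several paths out of one point. The velocity $-\nabla h_t$ jumps across the moving boundary $\partial K_t$, its divergence is unbounded, and the boundary may have singularities. Moreover every sample starts to move at a point of this boundary. We show that almost every sample starts at a regular point and never meets a singular one.

Let $\tau(x)=\max\{s\le M^*:x\in K_s\}$ be the \emph{release time} of $x$.

\begin{theorem}\label{th:paths}
Assume that $q_0$ is H\"older continuous and that $q_0\ne p$ almost everywhere. There are Borel maps $T_s:\T\to\T$, depending only on $q_0$ and $p$, with the following property. For every schedule and every generator $G_0$ with density $q_0$, there is a run starting at $G_0$, and every such run satisfies
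\[
G_t(z)=T_{M(t)}(G_0(z))\quad\text{for all }t,\text{ for almost every }z .
\]
Moreover $T_s(x)=x$ for $s\le\tau(x)$, and $T_{M^*}$ transports $q_0$ to $p$.
\end{theorem}

\begin{proof}
We use the version of $\nabla h_s$ that is smooth in $\Omega_s$ and zero on $K_s$. The choice does not affect (iii), because each $q_s$ is a density. Call a point of $(0,M^*)\times\T$ \emph{good} if it has an open neighborhood $I\times B$ and a function $0\le g\in L^1(I\times B)$ such that, for almost every $s\in I$,
\begin{equation}\label{eq:good}
|\nabla h_s(x)-\nabla h_s(x')|\le g(s,x)\,|x-x'|\qquad\text{for all }x,x'\in B\cap\Omega_s .
\end{equation}
Points $(s,x)$ with $x\in\Omega_s$ are good, by interior estimates. Lemma~\ref{lem:null} in appendix~\ref{app:B} gives a Lebesgue null set $N\subset\T$ such that every $y\notin N$ satisfies
\begin{equation}\label{eq:N}
\tau(y)>0,\qquad y\in\operatorname{int}K_s\ \text{ for }s<\tau(y),\qquad (s,y)\text{ is good for }0<s<M^* .
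\end{equation}
Let $X_s=G_s(z)$ be the random path of any run. Its densities are bounded by $\max(q_0,p)$, and it is constant after time $M^*$.

\emph{Step 1: samples wait until they are released.} Almost surely $X_0\notin N$. If $s<\tau(X_0)$, the velocity vanishes in a fixed neighborhood of $X_0$ up to time $s$. So $X_s=X_0$ for $s\le\tau(X_0)$, and the event $\{X_0\in K_s\}$ is almost surely contained in $\{X_s\in K_s\}$. The two events have the same probability, because $q_s=q_0$ on $K_s$. By Fubini's theorem, almost surely
\begin{equation}\label{eq:inside}
X_s\in\Omega_s\quad\text{for almost every }s\in(\tau(X_0),M^*).
\end{equation}

\emph{Step 2: released samples do not touch $K_s$ at points of $N$.} Let $A$ be the event that $X_s\in K_s^-\cap N$ for some $s\in(\tau(X_0),M^*)$, and let $O\supset N$ be open. The function $w_s(x)$ is Lipschitz in $(s,x)$, non-decreasing in $s$ and $C^1$ in $x$. So $\omega(s)=w_s(X_s)$ is absolutely continuous, and for almost every $s$,
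\begin{equation}\label{eq:descent}
\omega'(s)\ \ge\ -\nabla w_s(X_s)\cdot\nabla h_s(X_s)\ \ge\ -C\,h_s(X_s),
\end{equation}
where the last inequality is lemma~\ref{lem:product}. For $\eta>0$ define
\[
Y_\eta=\frac C\eta\int_0^{M^*}\one_{X_s\in O}\;\one_{0<w_s(X_s)<\eta}\;h_s(X_s)\ud s .
\]
On $A$, by \eqref{eq:inside} and continuity, there is a time interval during which the path stays in $O$ and $\omega$ goes from a positive value to $0$. So \eqref{eq:descent} gives $Y_\eta\ge1$ for all small $\eta$. On the other hand, since $h_s=\partial_sw_s\ge0$,
\[
\Ex Y_\eta\le\frac{C'}\eta\int_O\int_0^{M^*}\one_{0<w_s(x)<\eta}\;\partial_sw_s(x)\ud s\ud x\le C'|O| .
\]
By Fatou's lemma, $A$ lies in an event of probability at most $C'|O|$. As $|O|$ can be arbitrarily small, $A$ is null. The same argument with $s-w_s$ and $1-h_s$ applies to $K_s^+$. With step 1 and \eqref{eq:N}, we conclude that almost surely $(s,X_s)$ is good for \emph{every} $s\in(0,M^*)$.

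\emph{Step 3: uniqueness.} Cover the good points by countably many neighborhoods as in \eqref{eq:good}, with functions $g_i$ extended by zero. Since the densities are bounded, almost surely $\int g_i(s,X_s)\ud s<\infty$ for all $i$.

Let $X$ and $X'$ be two integral curves that have all the almost sure properties above and start at the same point. Let $s_1\le M^*$ be the last time up to which they agree. By step 1, $s_1\ge\tau(X_0)>0$. If $s_1<M^*$, then $(s_1,X_{s_1})$ lies in one of the neighborhoods. By \eqref{eq:good} and \eqref{eq:inside}, $|\dot X_s-\dot X_s'|\le g_i(s,X_s)|X_s-X_s'|$ for almost every $s$ in a short interval after $s_1$. Gr\"onwall's lemma gives $X=X'$ on that interval, a contradiction.

So the conditional law of the path given $X_0=x$ is a point mass, the same for all runs, for $q_0$-almost every $x$. Call this path $(T_s(x))_s$, and put $T_s(x)=x$ on the exceptional set. For any $G_0$ with density $q_0$, the path $(T_s\circ G_0)_s$ has the law of the run of theorem~\ref{th:solve}, so it is a run.
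\end{proof}

\subsection{Vanishing gradient penalty}\label{sub:penalty}
The best response \eqref{eq:best} is not unique, and a run uses a particular one. A small regularization makes this choice automatically. Fix $m=1$ and add $\frac\eps2\En(D)$ to the loss of the discriminator. This is the $R_1$ penalty of \citet{mescheder}. The gradient of the minimizer is now unique, and it is continuous when the generated density is bounded. An \emph{$\eps$-run} is defined by (i)--(iii) with this minimizer as $D_t$, and with densities bounded on bounded time intervals.

\begin{theorem}\label{th:penalty}
Let $G_0$ have density $q_0$. For every $\eps>0$ there is an $\eps$-run starting at $G_0$. For any choice of such runs $G^\eps$, with densities $q^\eps$,
\[
\sup_{t\ge0}\big|\TV(q_t^\eps,p)-F(t)\big|\longrightarrow0\qquad\text{as }\eps\to0 .
\]
Under the assumptions of theorem~\ref{th:paths}, for every $S<\infty$ we also have
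\[
\sup_{t\le S}\,\dist\big(G_t^\eps(z),T_t(G_0(z))\big)\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
See appendix~\ref{app:C}.
\end{proof}

In particular $\TV(q_t^\eps,p)\to0$ if and only if $t\ge M^*$. Training does not slow to a halt as the discriminator approaches optimality.

\subsection{Optimality of the margin loss}
Let $a,b$ be $C^1$ functions on an interval $I$, and consider the zero-sum losses
\begin{equation}\label{eq:general}
\mathcal{L}_D=a(D(x))+b(D(G(z))),\qquad\mathcal{L}_G=-b(D(G(z))).
\end{equation}
They include the minimax GAN \citep{goodfellow} and the minimax $f$-GANs with differentiable losses \citep{nowozin}. A run $(\tilde G_t,\tilde D_t)$ for \eqref{eq:general} is defined by (i), by (iii) with $-b(\tilde D_t)$ in place of $D_t$, and by the following form of (ii). For almost every $t$, the function $\tilde D_t\in H^1$ takes values in a compact subset of $I$ and minimizes $p(x)a(\cdot)+\tilde q_t(x)b(\cdot)$ at almost every $x$. Also $a(\tilde D)\in L^1_{loc}([0,\infty);H^1)$.

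Multiplying a loss by a constant only rescales time, so a comparison needs a unit. We use the oscillation, over $x$, of the loss charged to a real sample. In an EBGAN run this equals $m(t)$ until training ends.

\begin{theorem}\label{th:opt}
If a run for \eqref{eq:general} starts from $q_0$, and $a(\tilde D_t)$ has essential oscillation at most $m(t)$ for almost every $t$, then
\[
\TV(\tilde q_t,p)\ \ge\ F(M(t))=\TV(q_t,p)\qquad\text{for every }t,
\]
where $q_t$ is the density of the EBGAN run with schedule $m$.
\end{theorem}

\begin{proof}
Where $\tilde D_t$ is interior to $I$ we have $p\,a'(\tilde D_t)+\tilde q_t\,b'(\tilde D_t)=0$. Where it equals an endpoint, $\nabla\tilde D_t=0$ almost everywhere. In both cases $-\tilde q_t\nabla b(\tilde D_t)=p\nabla a(\tilde D_t)$. Integrating the continuity equation gives $\tilde q_t/p-1=u_0+L\tilde w$, where
\[
\tilde w=\int_0^t\big(a(\tilde D_r)-\operatorname*{ess\,inf}a(\tilde D_r)\big)\ud r
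\]
takes values in $[0,M(t)]$. Lemma~\ref{lem:min} completes the proof.
\end{proof}

\section{Related work}\label{sec:related}
The equilibria of EBGAN were studied by \citet{zhao} and \citet{dai}, and the link with total variation is due to \citet{wgan}. \citet{magan} propose an adaptive rule for the margin and argue for its convergence with an optimal discriminator. To our knowledge, no necessary and sufficient condition on the schedule was known.

The closest work on GANs is that of \citet{huang}, who study the same model of training for the Jensen--Shannon loss on $\mathbb{R}^d$. They construct sample paths by the superposition principle, as we do in theorem~\ref{th:solve}, and prove uniqueness of the marginals and convergence as $t\to\infty$. Their velocity is an explicit function of the density ratio and its gradient, which is not the case for the margin loss. For this loss, on the torus, we obtain the exact convergence time, the whole error curve, and uniqueness of the paths themselves.

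Identity~\eqref{eq:key} turns training into a weighted form of $\partial_tu=\Delta\operatorname{sign}u$, the sign fast diffusion equation \citep{bonforte}. \citet{briani} studied the unweighted equation with Dirichlet conditions. They showed that it is a Hele-Shaw flow solved by a double obstacle problem, that the contact sets decrease, and that extinction is governed by a dual norm. Lemma~\ref{lem:family} adapts their results and their comparison argument, and we claim no novelty for it. What we add is the reduction of training to this equation, the identification of the threshold, and theorems~\ref{th:paths}--\ref{th:opt}.

Flows of rough fields are usually built with the theory of \citet{diperna} and \citet{ambrosio}, which needs control of the divergence. \citet{jacobs} constructs flow maps along the pressure gradient of the porous medium equation by a different method. We use the regularity theory of \citet{caf77,caf98} and an observation of \citet{omalley} on strict approximate extrema. Lemma~\ref{lem:access} is a form of the classical theory of stopping distributions \citep{rost}; access times between distributions were developed for Markov chains by \citet{lovasz}. Weighted Poisson potentials like \eqref{eq:poisson} also serve as critics in Sobolev descent \citep{mroueh}.

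\section{An example}
Let $d=1$, $p=1/2\pi$ and $q_0=(1+c\cos x)p$, with $0<c\le1$. Then $\phi=c\cos x$ and $M^*=2c$. The sets $K_s^+$ and $K_s^-$ are the arcs of half-length $\theta$ around $0$ and $\pi$. On $(\theta,\pi-\theta)$ we have $w_s'=-c(\sin x-\sin\theta)$, and $h_s$ falls linearly from $1$ to $0$. As $\theta$ decreases from $\pi/2$ to $0$, the error curve is traced by
\[
s=c\,\big(2\cos\theta-(\pi-2\theta)\sin\theta\big),\qquad F(s)=\frac c\pi\sin\theta .
\]
Replacing $\cos x$ by $\cos kx$ gives $M^*=2c/k^2$. The initial total variation is the same, but an error at a fine scale needs much less margin.

\section{Outlook}
In the model studied here the margin is a budget: only its integral matters, and the amount needed is known exactly. The model gives both players unlimited capacity, so it says nothing about the auto-encoder form of the discriminator or about finite samples. Two extensions seem to need new ideas, because \eqref{eq:key} fails for both. One is a discriminator that learns at finite speed. The other is the pulling-away term of \citet{zhao}, which moves samples even where the energy is flat.

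\appendix
\section{Appendix: The obstacle problem and the access time}\label{app:A}
Standard linear elliptic estimates are used without further comment; see \citet{gt}. Write $\mathcal{A}_s=\{w\in H^1:0\le w\le s\}$.

\begin{lemma}\label{lem:obst}
Let $f$ be bounded with $\ip f1=0$, and let $s>0$. Then $J(w)=\frac12\En(w)-\ip fw$ has a minimizer $w$ on $\mathcal{A}_s$, unique up to an additive constant. It lies in $W^{2,k}$ for all $k<\infty$, and almost everywhere
\[
f+Lw=f\,\one_{w\in\{0,s\}},\qquad f\ge0\text{ on }\{w=s\},\qquad f\le0\text{ on }\{w=0\}.
\]
\end{lemma}

\begin{proof}
The direct method gives a minimizer, and $J$ is strictly convex modulo constants. Let $\Lambda=\|f\|_\infty$. Clipping a function $v\in H^1$ to $[0,s]$ raises $J$ by at most $\Lambda\int\dist(v,[0,s])\,p$. So $w$ minimizes $J(v)+\Lambda\int\dist(v,[0,s])\,p$ on all of $H^1$. The one-sided derivative in a direction $\psi$ gives
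\[
\ip f\psi-\En(w,\psi)\le\Lambda\int_{w=s}\psi^+p+\Lambda\int_{w=0}\psi^-p .
\]
Hence $f+Lw$ is a function bounded by $\Lambda$, and the inequality extends to $\psi\in L^1$. It says that $f+Lw\le0$ off $\{w=s\}$ and $f+Lw\ge0$ off $\{w=0\}$. Since $Lw$ is bounded, $w\in W^{2,k}$, and then $Lw=0$ almost everywhere on each level set of $w$.
\end{proof}

\begin{lemma}\label{lem:family}
Let $0\le r<s\le M^*$.
\begin{enumerate}
\item[(a)] The minimizer $w_s$ is unique, and it is bounded in each $W^{2,k}$ uniformly in $s$. We have $u_s=u_0\one_{K_s}$ and $\pm u_0\ge0$ almost everywhere on $K_s^\pm$. Also $u_s=0$ if and only if $s=M^*$, and $w_{M^*}=\phi-\min\phi$.
\item[(b)] $0\le w_s-w_r\le s-r$ and $K_s^\pm\subset K_r^\pm$. The function $F$ is continuous and non-increasing.
\item[(c)] The curve $s\mapsto w_s$ is absolutely continuous in $H^1$, and $\int\En(h_s)\ud s\le F(0)$. For almost every $s$, we have $0\le h_s\le1$, $Lh_s=0$ in $\Omega_s$, and almost everywhere $h_s=1$ on $K_s^+$ and $h_s=0$ on $K_s^-$.
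\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply lemma~\ref{lem:obst} with $f=u_0$. If $s=M^*$, then $\phi-\min\phi$ is admissible and minimizes $J$ on all of $H^1$, and no translate of it is admissible. If $s<M^*$, no function $\phi+c$ is admissible, so $u_s\ne0$. Having mean zero, $u_s$ takes both signs. So $w_s$ takes both values $0$ and $s$, and again no translate is admissible.

(b) The bounds are clear if $r=0$. Otherwise use $J(v\wedge w)+J(v\vee w)=J(v)+J(w)$. Since $w_r\wedge w_s\in\mathcal{A}_r$ and $w_r\vee w_s\in\mathcal{A}_s$, both are minimizers, and uniqueness gives $w_r\le w_s$. Next put $v=w_r+(s-r)$. Then $v\wedge w_s\in\mathcal{A}_s$ and $(v\vee w_s)-(s-r)\in\mathcal{A}_r$. As $J$ is unchanged by adding constants, the same argument gives $w_s\le v$.

The inclusions follow, so $F(s)=\frac12\int_{K_s}|u_0|p$ is non-increasing. It is left continuous because $K_s=\bigcap_{r<s}K_r$. It is right continuous because $s\mapsto u_s$ is continuous in the sense of distributions and the $L^1$ norm is lower semicontinuous.

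(c) The difference $w_s-w_r$ equals $s-r$ on $K_s^+$ and $0$ on $K_s^-$. Therefore
\[
\En(w_s-w_r)=\ip{u_r}{w_s-w_r}-\ip{u_s}{w_s-w_r}\le(s-r)\big(F(r)-F(s)\big).
\]
Summing over disjoint intervals with the Cauchy--Schwarz inequality gives absolute continuity, and dividing by $(s-r)^2$ gives $\En(h_s)\le-F'(s)$. The bounds on $h_s$ and its values on $K_s^\pm$ follow from left difference quotients. The equation $Lh_s=0$ follows from right difference quotients, since $u_{s'}=u_s=0$ in $\Omega_s$ for $s'>s$.
\end{proof}

\begin{lemma}\label{lem:min}
If $0\le\tilde w\le r$ and $\tilde u=u_0+L\tilde w$ is in $L^1$, then $\ip{\tilde u^+}{1}\ge F(r)$. Consequently $F$ is convex and $\int_0^{M^*}\En(h_s)\ud s=F(0)$.
\end{lemma}

\begin{proof}
We may assume $0<r<M^*$. For $r<s\le M^*$ put $g=(w_s-w_r)/(s-r)$. This function takes values in $[0,1]$ and lies in every $W^{2,k}$, so it can be used as a test function:
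\[
\ip{\tilde u^+}{1}\ge\ip{\tilde u}{g}=\ip{u_r}{g}+\ip{\tilde w-w_r}{Lg}=\ip{u_r}{g}+\frac{\ip{w_r-\tilde w}{u_r-u_s}}{s-r}.
\]
Here $u_r-u_s=u_0\one_{K_r\setminus K_s}$. On $K_r^+$ both factors in the last product are non-negative, and on $K_r^-$ both are non-positive. So $\ip{\tilde u^+}{1}\ge\ip{u_r}{g}\ge F(s)-\|u_r-u_s\|_1$. Since $\|u_r-u_s\|_1=2(F(r)-F(s))$, the right side tends to $F(r)$ as $s\downarrow r$.

Taking for $\tilde w$ a convex combination of two of the $w_s$ shows that $F$ is convex. Being continuous, it is absolutely continuous. For almost every $s$ and every $s'$,
\[
F(s')\ge\ip{u_{s'}}{h_s}=F(s)-\En(w_{s'}-w_s,h_s),
\]
with equality at $s'=s$. Hence $F'(s)=-\En(h_s)$, and we integrate.
\end{proof}

\begin{lemma}\label{lem:access}
Let $\mu,\nu$ be bounded densities, and let $-L\psi=(\mu-\nu)/p$ with $\ip\psi1=0$. Then $H(\mu,\nu)=-\min\psi$.
\end{lemma}

\begin{proof}
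Let $\sigma$ be admissible with $\Ex\sigma<\infty$, and let $\pi$ be the expected occupation measure of $\xi$ before $\sigma$. Dynkin's formula gives $\int Lf\ud\pi=\int f(\nu-\mu)=\ip{Lf}{\psi}$ for smooth $f$. Every smooth function of $p$-mean zero has the form $Lf$, so $\pi$ has density $(\psi+\Ex\sigma)p$. Since $\pi\ge0$, we get $\Ex\sigma\ge-\min\psi$.

Conversely let $c>-\min\psi$, and stop the diffusion at the rate $\kappa=\nu/((\psi+c)p)$. This rate is bounded, non-negative and not zero, so $\kappa-L$ is self-adjoint and invertible on $L^2(p)$. By the Feynman--Kac formula, the occupation density is $p\,(\kappa-L)^{-1}(\mu/p)=(\psi+c)p$. Hence the mean stopping time is $c$, and the stopped position has density $\kappa(\psi+c)p=\nu$.
\end{proof}

\section{Appendix: Technical points of section~\ref{sub:paths}}\label{app:B}
The assumptions of theorem~\ref{th:paths} hold throughout this appendix.

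\begin{lemma}\label{lem:product}
There is a constant $C$ such that $|\nabla w_s|\,|\nabla h_s|\le C\min(h_s,1-h_s)$ in $\Omega_s$, for almost every $s<M^*$.
\end{lemma}

\begin{proof}
Lift all functions to $\mathbb{R}^d$. Let $x\in\Omega_s$, and let $y$ be a nearest point of $K_s$, at distance $\delta\le\operatorname{diam}\T$. One of $w_s$ and $s-w_s$ vanishes at $y$; call it $v$. Since $v\ge0$ and $|Lv|\le\|u_0\|_\infty$, Harnack's inequality gives $v\le C\delta^2$ on $B(y,2\delta)$. The interior gradient estimate then gives $|\nabla w_s(x)|\le C\delta$.

Both $h_s$ and $1-h_s$ are non-negative solutions of $Lh=0$ in $B(x,\delta)$. The same two estimates give $|\nabla h_s(x)|\le C\delta^{-1}\min(h_s(x),1-h_s(x))$. Multiply the two bounds.
\end{proof}

We use the following theorem of \citet{caf77,caf98}; see also \citet{blank} for variable right-hand sides.

\begin{fact}
Let $\beta\in(0,1)$ and $\Lambda,R,\theta>0$. For every small enough $r>0$ there are $r',C>0$ and $\alpha\in(0,1)$ with the following property. Let $w\ge0$ solve $\Delta w=f\one_{w>0}$ in $B(x,R)$, where $f\ge1/\Lambda$ and $\|f\|_{C^\beta}\le\Lambda$. Assume that $x\in\partial\{w>0\}$ and $|\{w=0\}\cap B(x,r)|\ge\theta|B(x,r)|$. Then in $B(x,r')$, after a rotation, $\{w>0\}$ is the region above a graph of $C^{1,\alpha}$ norm at most $C$.
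\end{fact}

\begin{lemma}\label{lem:regular}
Let $0<s_0<M^*$. Assume that $u_0(y)\ne0$ and that $K_{s_0}$ has positive upper density at $y$. Then $(s_0,y)$ is good. If moreover $y\in\partial K_{s_0}$, then $K_{s_0}$ has density $1/2$ at $y$.
\end{lemma}

\begin{proof}
The point $y$ lies in the closed set $K_{s_0}$. We treat $y\in K_{s_0}^-$; in the other case replace $w_s,h_s,u_0$ by $s-w_s,1-h_s,-u_0$. Near $(s_0,y)$ we have $w_s<s$. Since $u_0$ is continuous and $u_0\le0$ almost everywhere on $K^-_{s_0}$, we have $u_0(y)<0$. As $\nabla w_s=0$ on $K_s$, near $(s_0,y)$
\[
\Delta w_s=f_s\one_{w_s>0},\qquad f_s=-u_0-\nabla\log p\cdot\nabla w_s .
\]
By lemma~\ref{lem:family}(a,b), $f_s$ is H\"older continuous uniformly in $s$, and it is continuous in $(s,x)$. So there are $R>0$ and an open interval $I\ni s_0$ such that the equation holds on $I\times B(y,2R)$, with $f_s$ and $-u_0$ bounded below by a positive constant.

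By hypothesis there are $\theta>0$ and arbitrarily small $r$ with $|K_{s_0}\cap B(y,r/2)|>\theta|B(y,r)|$. Fix such an $r<R$ to which the regularity theorem applies. Since $F$ is continuous, we can shrink $I$ so that the same inequality holds for $K_s$, $s\in I$. The theorem then applies at every point of $\partial K_s\cap B(y,r/2)$, with constants independent of $s\in I$. This proves the claim about the density.

Put $\ell=\min(r,r')/12$ and $\delta_s(x)=\min(\ell,\dist(x,K_s))$. We claim that for almost every $s\in I$,
\begin{equation}\label{eq:holder}
\|\nabla h_s\|_{C^\alpha(\Omega_s\cap B(y,2\ell))}\le C,\qquad\int_{\Omega_s\cap B(y,\ell)}\delta_s^{\alpha-1}\le C .
\end{equation}
If $\partial K_s$ misses $B(y,4\ell)$, this ball lies in $K_s$ or in $\Omega_s$, and interior estimates suffice. Otherwise $B(y,2\ell)\subset B(x,r'/2)$ for some $x\in\partial K_s\cap B(y,r/2)$, and $\partial K_s$ is a $C^{1,\alpha}$ graph in $B(x,r')$. This gives the second bound. The function $h_s\in H^1$ vanishes below the graph, so its trace on the graph is zero. Above the graph $Lh_s=0$ and $0\le h_s\le1$. The boundary estimate of \citet[section 8.11]{gt} gives the first bound.

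Now let $x,x'\in\Omega_s\cap B(y,\ell)$ and $\delta=\delta_s(x)$. If $|x-x'|\ge\delta/2$, then \eqref{eq:holder} gives
\[
|\nabla h_s(x)-\nabla h_s(x')|\le C\delta^{\alpha-1}|x-x'| .
\]
If $|x-x'|<\delta/2$, note that on $B(x,\delta)$ the function $h_s$ differs from its tangent plane at $x$ by at most $C\delta^{1+\alpha}$. The interior Schauder estimate for this difference gives $|\nabla^2h_s|\le C\delta^{\alpha-1}$ on $B(x,\delta/2)$, and the same inequality follows. So \eqref{eq:good} holds with $g=C\delta_s^{\alpha-1}\one_{\Omega_s}$, which is integrable by \eqref{eq:holder}.
\end{proof}

\begin{lemma}\label{lem:null}
Almost every $y\in\T$ satisfies \eqref{eq:N}.
\end{lemma}

\begin{proof}
Recall that $u_0\ne0$ almost everywhere. The continuity of $F$ at $0$ gives $\int_{\tau=0}|u_0|p=0$, so $\tau>0$ almost everywhere.

By lemma~\ref{lem:regular}, no point of $\partial K_s\cap\{u_0\ne0\}$ is a density point of $K_s$. So each $\partial K_s$ is null. If $y$ lies on no $\partial K_s$ with $s$ rational, then $y\in\operatorname{int}K_s$ for all $s<\tau(y)$, because the sets decrease. For these $s$, \eqref{eq:good} is vacuous near $(s,y)$. For $s>\tau(y)$ we have $y\in\Omega_s$. In both cases $(s,y)$ is good.

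It remains to treat $s=\tau(y)$. By lemma~\ref{lem:regular}, it is enough to show that the set $E$ of points $y$ at which $K_{\tau(y)}=\{\tau\ge\tau(y)\}$ has density zero is null. For any $y,y'\in E$, either $y'\in K_{\tau(y)}$ or $y\in K_{\tau(y')}$. By symmetry,
\[
\int_E\frac{|E\cap B(y,r)|}{|B(y,r)|}\ud y\le2\int_E\frac{|K_{\tau(y)}\cap B(y,r)|}{|B(y,r)|}\ud y .
\]
As $r\to0$, the left side tends to $|E|$ and the right side tends to $0$.
\end{proof}

\section{Appendix: Proof of theorem~\ref{th:penalty}}\label{app:C}
For a bounded density $q$, write $\rho=q/p$, $v=\rho-1$, and $\|v\|_{-1}=\sup\{\ip vf:\En(f)\le1\}$. Truncating $D$ at $1$ lowers the penalized loss. So the discriminator is a maximizer in
\[
\Theta(v)=\max_{D\in\mathcal{A}_1}\ \ip vD-\frac\eps2\En(D),\qquad\text{and}\qquad 0\le\Theta(v)\le\TV(q,p).
\]
Adding the variational inequalities for two densities gives $\eps\,\En(D-D')^{1/2}\le\|v-v'\|_{-1}$. Hence $\Theta$ is $C^{1}$ for this norm, with derivative $D$. Lemma~\ref{lem:obst} with $f=v/\eps$ gives
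\begin{equation}\label{eq:pen}
\eps LD=-e,\quad\text{where }e=v\one_{0<D<1};\qquad v\ge0\text{ on }\{D=1\};\qquad v\le0\text{ on }\{D=0\}.
\end{equation}
In particular $\Delta D$ is bounded, so $\nabla D$ is in $H^1$ and is log-Lipschitz. Such a field has a unique flow. By \citet{diperna}, its continuity equation has a unique bounded solution, which is carried by the flow and obeys the chain rule. In our notation, for $\beta\in C^1$ and $P(\rho)=\rho\beta'(\rho)-\beta(\rho)$, every $\eps$-run satisfies
\begin{equation}\label{eq:renorm}
\frac{\mathrm{d}}{\mathrm{d}t}\ip{\beta(\rho_t)}{1}=\ip{P(\rho_t)}{LD_t}=-\frac1\eps\int_{0<D_t<1}\big(P(\rho_t)-P(1)\big)(\rho_t-1)\,p .
\end{equation}

\paragraph{Estimates.}
If $\beta$ is convex, then $P$ is non-decreasing and \eqref{eq:renorm} is non-positive. Hence $\rho_t\le R:=\|\rho_0\|_\infty$, and $\TV(q_t,p)$ is non-increasing. Taking $\beta=\rho^2$, and then using $\frac{\mathrm{d}}{\mathrm{d}t}\Theta(v_t)=-\int|\nabla D_t|^2q_t$, we obtain
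\begin{equation}\label{eq:est}
\int_0^\infty\|e_t\|_2^2\ud t\le\eps\|u_0\|_2^2,\qquad\int_0^\infty\!\!\int|\nabla D_t|^2q_t\ud t\le F(0).
\end{equation}
Since $\nabla D=0$ on $\{D=0\}\cup\{D=1\}$, identity \eqref{eq:key} is replaced by
\begin{equation}\label{eq:flux}
q\nabla D=p\nabla D+p\,e\nabla D .
\end{equation}
By the Gagliardo--Nirenberg inequality, $\|\nabla D\|_4^2\le C\|D\|_\infty\|\nabla^2D\|_2\le C\|LD\|_2=C\|e\|_2/\eps$. So $|\ip{e}{|\nabla D|^2}|\le C\|e\|_2^2/\eps$. With \eqref{eq:est} and \eqref{eq:flux}, this bounds $\int_0^\infty\En(D_t)\ud t$ independently of $\eps$. Consequently the last term of \eqref{eq:flux} is $O(\sqrt\eps)$ in $L^1([0,\infty)\times\T)$.

\paragraph{Existence.}
Let $t_1=\eps\log2/(2R)$. Consider the closed convex set of curves $\rho\in C([0,t_1];H^{-1})$ with $0\le\rho_t\le2R$ and $\ip{\rho_t}{1}=1$. Given such a curve, compute its discriminators and transport $q_0$ along $-\nabla D_t$. Since $|LD_t|\le2R/\eps$, the new density ratio is at most $Re^{2Rt/\eps}\le2R$. So this defines a map of the set into itself. Its image is bounded in $L^\infty$ and uniformly Lipschitz in time with values in $H^{-1}$, hence relatively compact. The map is continuous, because $\nabla D$ depends continuously on $\rho$ and the bounded solution is unique. Schauder's fixed point theorem gives a solution on $[0,t_1]$. It satisfies $\rho_{t_1}\le R$, so the construction can be repeated indefinitely. Composing $G_0$ with the flow gives an $\eps$-run.

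\paragraph{Convergence of the densities.}
The functions $v^\eps$ are uniformly bounded, and $\partial_tv^\eps$ is bounded in $L^2(0,\infty;H^{-1})$. Along a subsequence, $v^\eps\to\bar v$ in $C_{loc}([0,\infty);H^{-1})$ and $D^\eps\to\bar D$ weakly in $L^2_{loc}([0,\infty);H^1)$. We have $0\le\bar D\le1$, and \eqref{eq:flux} gives $\bar v_t=u_0+L\int_0^t\bar D_r\ud r$. By \eqref{eq:pen},
\[
0\le\TV(q_t^\eps,p)-\ip{v^\eps_t}{D^\eps_t}\le\|e^\eps_t\|_1 .
\]
So for every bounded time interval $I$,
\[
\lim_\eps\int_I\TV(q^\eps_t,p)\ud t=\int_I\ip{\bar v_t}{\bar D_t}\ud t\le\int_I\ip{\bar v_t^+}{1}\ud t\le\liminf_\eps\int_I\TV(q^\eps_t,p)\ud t ,
\]
the last step by lower semicontinuity. All terms are therefore equal, which means that $\bar D_t$ satisfies \eqref{eq:best} for almost every $t$. The argument \eqref{eq:mono} gives $\bar v_t=u_t$, so the whole family converges.

The non-negative, non-increasing functions $\TV(q_t^\eps,p)$ start at $F(0)$, and their integrals over every bounded interval converge to those of $F$. Since $F$ is continuous and eventually zero, they converge to $F$ uniformly.

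\paragraph{Convergence of the samples.}
We may take $S\ge M^*$. By \eqref{eq:est}, $\Ex\int_0^S|\partial_tG_t^\eps|^2\ud t\le F(0)$, so the laws of the paths are tight in $C([0,S];\T)$. Let $X$ be distributed as a limit point. It has marginals $q_t=(1+u_t)p$, and $\Ex\int_0^S|\dot X_t|^2\ud t\le F(0)$ by lower semicontinuity. For smooth $\psi_t(x)$,
\[
\Ex\int_0^S\nabla\psi_t(X_t)\cdot\dot X_t\ud t=\int\psi_Sq_S-\int\psi_0q_0-\int_0^S\!\!\int\partial_t\psi_t\,q_t\ud t=-\int_0^S\En(\psi_t,h_t)\ud t .
\]
The densities are bounded, so the two outer terms are continuous in $\psi\in L^2(0,S;H^1)$, and we may take $\psi=h$. By \eqref{eq:key} and lemma~\ref{lem:min},
\[
\Ex\int_0^S|\dot X_t+\nabla h_t(X_t)|^2\ud t\le F(0)-2F(0)+F(0)=0 .
\]
Thus $X$ has the law of a run, and theorem~\ref{th:paths} gives $X_t=T_t(X_0)$ almost surely.

Finally let $\eta>0$. By Lusin's theorem, $x\mapsto(T_t(x))_{t\le S}$ is continuous on a compact set $Q$ with $\int_Qq_0>1-\eta$. The paths $\gamma$ with $\gamma_0\in Q$ and $\sup_{t\le S}\dist(\gamma_t,T_t(\gamma_0))\ge\eta$ form a closed set, which is null for the limit law. So its probability under the law of $G^\eps$ tends to zero. Since all the runs start at $G_0$ and $\eta$ is arbitrary, this is convergence in probability. \qed

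\end{document}
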